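\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{note}{Note}

\renewcommand{\phi}{\varphi}
\newcommand{\qz}{\ensuremath{\mathcal{Q}_0}}
\newcommand{\qu}{\ensuremath{\mathcal{Q}_0^{\mathrm{u}}}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\true}{\mathsf{T}}
\newcommand{\false}{\mathsf{F}}
\newcommand{\dn}{\mathord{\downarrow}}
\newcommand{\up}{\mathord{\uparrow}}
\newcommand{\The}{\mathrm{I}}
\newcommand{\K}[1]{K\langle #1\rangle}
\newcommand{\noteend}{\hfill$\blacksquare$}

\title{A Short Completeness Proof for\\
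Andrews' Type Theory with Undefinedness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Farmer's logic {\qu} extends Andrews' type theory {\qz} with partial
functions and nondenoting terms. Farmer showed that its proof system
is sound for general models and complete for consequence from any set
of sentences. This paper gives a short, self-contained proof of that
theorem, for the same proof system and for languages of any
cardinality, including the bound on the size of the models. The proof
uses no deduction theorem. Its main step replaces a possibly undefined
term by a vacuous abstraction, which is always defined, so that one
instance of Leibniz' law gives the congruence needed for the model.
\end{abstract}

\section{Introduction}

Henkin~\cite{Henkin50} proved the completeness of Church's type
theory~\cite{Church40} by building a general model out of closed
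terms. Work of Henkin~\cite{Henkin63} and Andrews~\cite{Andrews63} on
equality as a primitive notion led to the system {\qz}, whose
completeness is proved in Andrews' textbook~\cite{Andrews02}.
Farmer~\cite{Farmer08}, building on his earlier
system~\cite{Farmer90}, turned {\qz} into a logic {\qu} in which terms
may fail to denote while formulas remain true or false. He proved that
\[
  \sH\vdash P \quad\text{iff}\quad \sH\models P
\]
for every set $\sH$ of sentences and every formula $P$, and that every
consistent set of sentences has a general model whose domains are no
larger than the language.

Farmer's proof retraces that of Andrews. It first develops reasoning
from hypotheses, up to universal instantiation, the tautology theorem
and the deduction theorem, with definedness conditions added. It then
extends a consistent set by transfinite recursion and constructs a
term model. For much of this the reader is asked to adapt the proofs
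of theorems 5209, 5210, 5213, 5215, 5220, 5234, 5240 and 5500
of~\cite{Andrews02}.

That is the only proof we know for {\qu} itself. The same plan is used
for the evaluation-free formulas of an extension with quotation and
evaluation~\cite{Farmer16}. Related logics with undefinedness are
studied in~\cite{Farmer23,ManzanoEtAl23}. For logics of total
functions there are recent machine-checked completeness proofs, one
adapting Andrews' arguments for {\qz}~\cite{FromEtAl26} and one for a
natural deduction calculus~\cite{BenzmullerKirchner26}.

Our aim is to prove Farmer's theorem directly from the axioms, with
less machinery. The argument is simpler than that of~\cite{Farmer08}
in the following respects:
\begin{enumerate}
\item The set of hypotheses never changes, and no deduction theorem is
  needed. The syntactic work is calculation with one congruence. An
  ultrafilter takes the place of the recursively constructed
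  extension.
\item We substitute only terms whose definedness is an axiom. An
  arbitrary closed term $A$ is handled through the abstraction
  $\lambda x_o A$. This gives replacement of quasi-equals in the
  ultrafilter without an induction on proofs and without cases on
  definedness (Lemma~\ref{lem:replacement}).
\item Nothing is derived about descriptions inside the calculus. We
  build the model first and then read the meaning of the description
  operator from its two axioms.
\end{enumerate}
We work in ordinary set theory with choice. The only result we import
is the ultrafilter theorem: a subset of a Boolean algebra whose finite
meets are all nonzero is contained in an ultrafilter.

The ingredients have well-known sources. Witnessing constants and the
construction of domains by recursion on types are
Henkin's~\cite{Henkin49,Henkin50}, and the adaptation of that
construction to partial functions is Farmer's. The use of an
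ultrafilter of the algebra of formulas comes from Rasiowa and
Sikorski~\cite{RasiowaSikorski50}. The calculations leading to the
truth tables condense those of Andrews~\cite[\S52]{Andrews02}.
Equivalence in all contexts is a standard notion of the lambda
calculus~\cite{Morris68}. Vacuous abstractions that delay evaluation
are the \emph{thunks} of programming
languages~\cite{HatcliffDanvy97}, and they are also familiar in the
partial lambda calculus~\cite{Moggi88}. Our contribution is to use
them to remove the deduction theorem from this completeness proof.

Sections~\ref{sec:syntax}--\ref{sec:system} recall the syntax,
semantics, abbreviations and proof system of {\qu}.
Section~\ref{sec:meta} contains the calculations in the proof system,
section~\ref{sec:main} proves soundness and completeness, and
section~\ref{sec:conclusion} concludes.

\section{Syntax of {\qu}}\label{sec:syntax}

The \emph{types} are $\imath$ (individuals), $o$ (truth values), and
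$(\alpha\beta)$ (functions from $\beta$ to $\alpha$) for types
$\alpha,\beta$. Each type $\alpha$ has denumerably many variables,
among them the particular variables
$f_\alpha,g_\alpha,h_\alpha,x_\alpha,y_\alpha$. The \emph{constants}
are $\Q_{o\alpha\alpha}$ for every $\alpha$, $\iota_{\alpha(o\alpha)}$
for every $\alpha\ne o$, and any set of typed nonlogical constants.
By a constant we always mean one of these primitive symbols.

\emph{Wffs} are generated from variables and constants by application
$A_{\alpha\beta}B_\beta$, of type $\alpha$, and abstraction
$\lambda z_\beta A_\alpha$, of type $\alpha\beta$. Types and
applications associate to the left. A \emph{cwff} is a closed wff, a
\emph{formula} is a wff of type $o$, and a \emph{sentence} is a closed
formula. A \emph{language} $\sL$ is the set of wffs over a given set
of constants.

We omit types that can be inferred. The letters $P,R,S$ range over
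formulas, $a,b,c$ over constants, and $p,u,v,z$ over variables, with
$p$ of type $o$. Substituting $A$ for the free occurrences of $z$ in
$B$ gives $B[A/z]$. A \emph{context} $K$ is a formula with one typed
hole, which is not the variable position directly after a $\lambda$.
Filling the hole with $A$, with capture of variables allowed, gives
$\K{A}$.

\section{Semantics of {\qu}}\label{sec:semantics}

Between expressions of the metalanguage, $\simeq$ means that the two
sides are both undefined or are defined and equal.

A \emph{frame} is a family of nonempty sets $\sD_\alpha$ in which
$\sD_o=\{\true,\false\}$ and $\sD_{\alpha\beta}$ is a set of partial
(possibly total) functions from $\sD_\beta$ to $\sD_\alpha$, all of
them total when $\alpha=o$. An \emph{assignment} $\phi$ sends each
variable into the domain of its type, and $(\phi:z/d)$ is $\phi$ with
the value at $z$ changed to $d$.

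A \emph{premodel} consists of a frame, a map $\sJ$ sending each
constant into the domain of its type, and for each $\phi$ a partial
map $\sV_\phi$ sending wffs into the domains of their types, such
that:
\begin{enumerate}
\item[(a)] $\sV_\phi(z)=\phi(z)$.
\item[(b)] $\sV_\phi(c)=\sJ(c)$.
\item[(c)] $\sV_\phi(A_{\alpha\beta}B)\simeq\sV_\phi(A)(\sV_\phi(B))$
  if $\sV_\phi(A)$ and $\sV_\phi(B)$ are defined. If one of them is
  undefined, $\sV_\phi(AB)$ is $\false$ when $\alpha=o$ and is
  undefined when $\alpha\neq o$.
\item[(d)] $\sV_\phi(\lambda z_\beta B)$ is defined, and
  $\sV_\phi(\lambda zB)(d)\simeq\sV_{(\phi:z/d)}(B)$ for all
  $d\in\sD_\beta$.
\item[(e)] $\sJ(\Q_{o\alpha\alpha})$ is total, and
  $\sJ(\Q_{o\alpha\alpha})(d)(e)=\true$ iff $d=e$.
\end{enumerate}
A premodel is a \emph{general model} if it also satisfies:
\begin{enumerate}
\item[(f)] For $\alpha\ne o$ and $s\in\sD_{o\alpha}$, if $s$ is true
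  of exactly one element, then $\sJ(\iota_{\alpha(o\alpha)})(s)$ is
  that element. Otherwise it is undefined.
\end{enumerate}
These are the general models of~\cite{Farmer08}; premodels are only an
intermediate notion.

In a premodel every formula has a value. Induction on $B$ shows that
$\sV_\phi(B)$ depends only on the values of $\phi$ at the free
variables of $B$, and that
\begin{equation}\label{eq:subst}
  \sV_\phi(B[A/z])\simeq\sV_{(\phi:z/d)}(B)
  \quad\text{if $\sV_\phi(A)=d$ and $A$ is free for $z$ in $B$.}
\end{equation}

A formula is \emph{valid} in a premodel if its value is $\true$ under
every assignment. A general model \emph{for} a set $\sH$ of formulas
is one in which all members of $\sH$ are valid, and $\sH\models P$
means that $P$ is valid in every such model. A general model of the
language $\sL$ is \emph{frugal} if no domain has cardinality greater
than that of $\sL$.

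\section{Definitions and Abbreviations}\label{sec:abbreviations}

Each expression on the left abbreviates the one on its right.
\[
\begin{array}{l@{\qquad}l}
A=B & \Q AB\\
T & \Q_{ooo}=\Q_{ooo}\\
F & (\lambda x_oT)=(\lambda x_o\,x_o)\\
\forall z_\alpha P & (\lambda y_\alpha T)=(\lambda z_\alpha P)\\
P\wedge R & \bigl(\lambda x_o\lambda y_o
   ((\lambda g_{ooo}\,gTT)=(\lambda g_{ooo}\,gxy))\bigr)PR\\
P\supset R & \bigl(\lambda x_o\lambda y_o(x=(x\wedge y))\bigr)PR\\
\neg P & F=P\\
P\vee R & \bigl(\lambda x_o\lambda y_o\,\neg(\neg x\wedge\neg y)\bigr)PR\\
\exists zP & \neg\forall z\,\neg P\\
\exists_1zP & \exists u((\lambda zP)=\Q u),
   \quad u\text{ not occurring in }P\\
A\dn & \exists u(u=A),\quad u\text{ not occurring in }A\\
A\up & \neg(A\dn)\\
A\simeq B & (A\dn\vee B\dn)\supset(A=B)\\
\The z_\alpha P & \iota_{\alpha(o\alpha)}(\lambda zP),\quad\alpha\ne o
\end{array}
\]

\begin{note}[Auxiliary Variables]
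No particular $u$ is prescribed in~\cite{Farmer08}, whose proofs
rewrite inside these abbreviations without renaming. Accordingly, any
$u$ meeting the proviso may be used in the axioms and rules. In a
calculation we choose these \emph{auxiliary variables} new to all the
wffs involved. We do not identify wffs that differ in their bound
variables.\noteend
\end{note}

\begin{proposition}\label{prop:meaning}
In a premodel, under any assignment, $A=B$ is true iff $A$ and $B$
have values and these are equal; $T$, $F$, the connectives and the
three quantifiers have their classical meanings; $A\dn$ is true iff
$A$ has a value; and $A\simeq B$ is true iff
$\sV_\phi(A)\simeq\sV_\phi(B)$.
\end{proposition}

\begin{proof}
Clauses (c) and (e) give the claim for $=$. With (d), the claims for
$T$, $F$, $\forall$ and $\neg$ follow. The two abstractions compared
in the definition of $\wedge$ agree when $x$ and $y$ are both true.
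Otherwise they differ at one of the two projections, which belong to
$\sD_{ooo}$ as the values of $\lambda x\lambda y\,x$ and
$\lambda x\lambda y\,y$. The remaining claims follow in the order of
the table, since $\Q u$ denotes the predicate true of $\phi(u)$ alone.
\end{proof}

\section{Proof System of {\qu}}\label{sec:system}

The axioms and rules are those of~\cite{Farmer08}, with the same
numbering.
\[
\begin{array}{l@{\quad}l@{\quad}l}
\text{A1} & (g_{oo}T\wedge gF)=\forall x_o(gx)\\
\text{A2} & (x_\alpha=y_\alpha)\supset(h_{o\alpha}x=hy)\\
\text{A3} & (f_{\alpha\beta}=g_{\alpha\beta})
            =\forall x_\beta(fx\simeq gx)\\
\text{A4} & A\dn\supset((\lambda zB)A\simeq B[A/z])
          & \text{$A$ free for $z$ in $B$}\\
\text{A5} & z\dn\\
\text{A6} & c\dn\\
\text{A7} & (\lambda zB)\dn\\
\text{A8} & (A_{o\beta}B)\dn\\
\text{A9} & (A_{o\beta}\up\vee B\up)\supset\neg(AB)\\
\text{A10}& (A_{\alpha\beta}\up\vee B\up)\supset(AB)\up
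          & \alpha\ne o\\
\text{A11}& A\dn\supset(B\dn\supset((A\simeq B)\simeq(A=B)))\\
\text{A12}& (\exists_1z_\alpha P)\supset
            ((\The zP)\dn\wedge P[\The zP/z])
          & \text{$\alpha\ne o$, $\The zP$ free for $z$ in $P$}\\
\text{A13}& \neg(\exists_1z_\alpha P)\supset(\The zP)\up
          & \alpha\ne o\\[1ex]
\text{R1} & \text{From $A\simeq B$ and $\K{A}$ infer $\K{B}$.}\\
\text{R2} & \text{From $P$ and $P\supset R$ infer $R$.}
\end{array}
\]

The \emph{theorems} are the formulas generated from the axioms by R1
and R2. We write $\sH\vdash P$ if $P$ can be derived from theorems and
members of $\sH$ by R1 and R2, where R1 may not be used if the hole of
$K$ is in the scope of a $\lambda z$ with $z$ free both in
$A\simeq B$ and in a member of $\sH$. When $\sH$ consists of sentences
this restriction is void. A derivation is then just a finite sequence
generated from the axioms and $\sH$ by the two rules.

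\section{Some Metatheorems}\label{sec:meta}

Fix a language and a set $\sH$ of sentences. In this section
$\vdash P$ abbreviates $\sH\vdash P$. For wffs of the same type define
\[
  A\equiv B \quad\text{iff}\quad
  \text{for every context $K$, $\vdash\K{A}$ exactly when
  $\vdash\K{B}$.}
\]
By its form, $\equiv$ is an equivalence relation that is preserved by
application and abstraction and that respects derivability.

Call a wff \emph{plain} if it is a variable, a constant, an
abstraction or a formula. If $A$ is plain, then $A\dn$ is an axiom, by
A5--A8.

\begin{lemma}[Conversion]\label{lem:conversion}\leavevmode
\begin{enumerate}
\item $\vdash A\simeq A$. If $\vdash A\simeq B$, then $A\equiv B$.
\item If $A$ is plain and free for $z$ in $B$, then
  $(\lambda zB)A\equiv B[A/z]$. If moreover $B\equiv C$ and $A$ is
  free for $z$ in $C$, then $B[A/z]\equiv C[A/z]$.
\item If $A$ and $B$ are plain, then $(A\simeq B)\equiv(A=B)$, and
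  $\vdash A=B$ iff $A\equiv B$. In particular $\vdash T$.
\item If $\vdash\forall zP$, then $P\equiv T$ and hence $\vdash P$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. For a new variable $z$, A4, A5 and R2 give
$\vdash(\lambda zA)z\simeq A$. Use this with R1 to replace the two
copies of $(\lambda zA)z$ in this very formula by $A$. The result is
$A\simeq A$. If $\vdash A\simeq B$, two uses of R1 turn $A\simeq A$
into $B\simeq A$, and so R1 applies in both directions.

2. The first claim follows from A4, R2 and part 1. For the second,
$B[A/z]\equiv(\lambda zB)A\equiv(\lambda zC)A\equiv C[A/z]$.

3. The first claim follows from A11, R2 and part 1. By part 1 again,
$\vdash A=B$ implies $A\equiv B$, and $\vdash A=A$. The latter gives
$\vdash A=B$ whenever $A\equiv B$.

4. By part 3, $\lambda yT\equiv\lambda zP$. Apply both sides to $z$.
\end{proof}

We use parts 2 and 3 freely from now on. Applied to A1 and A3, they
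show that, for plain cwffs $G,G'$ of the appropriate types,
\begin{align}
  GT\wedge GF&\equiv\forall x(Gx),\label{eq:A1}\\
  (G=G')&\equiv\forall x(Gx\simeq G'x).\label{eq:A3}
\end{align}

\begin{lemma}\label{lem:true}
$(A=A)\equiv T$ for plain $A$. For every $z$, we have
$\lambda yT\equiv\lambda zT$ and $\forall zT\equiv T$. For closed $A$
and $B$, the sentences $A\dn$ and $A\simeq B$ do not depend, up to
$\equiv$, on the choice of auxiliary variables.
\end{lemma}

\begin{proof}
Taking $G=G'=\lambda x\,x$ in \eqref{eq:A3} gives
$\vdash\forall x(x=x)$. Hence $(x=x)\equiv T$, which yields the first
claim and also $\vdash\forall xT$. Now let $G,G'$ be plain cwffs of
type $o\beta$ with $Gx\equiv G'x$. The right side of \eqref{eq:A3} is
then equivalent to $\forall xT$, so $G\equiv G'$. The remaining claims
follow by applying this to the pair $\lambda yT$, $\lambda zT$ and to
the pair $\lambda u\,\neg(u=A)$, $\lambda v\,\neg(v=A)$.
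\end{proof}

\begin{lemma}[Cases]\label{lem:cases}
Let $C,D$ be formulas with no free variable other than $p$. If
$C[T/p]\equiv D[T/p]$ and $C[F/p]\equiv D[F/p]$, then
$C[P/p]\equiv D[P/p]$ for every formula $P$ that is free for $p$ in
both.
\end{lemma}

\begin{proof}
Taking $G=\lambda xT$ in \eqref{eq:A1} gives $T\wedge T\equiv T$. Now
take $G=\lambda p(C=D)$. Then $GT\equiv GF\equiv T$, so
$\vdash\forall x(Gx)$ by \eqref{eq:A1}, and $Gx\equiv T$. Substituting
$p$ for $x$ gives $(C=D)\equiv Gp\equiv T$. Thus $C\equiv D$, and we
substitute $P$ for $p$.
\end{proof}

\begin{lemma}[Truth Tables]\label{lem:tables}
For every formula $P$, $\vdash P$ iff $P\equiv T$. Consequently
$\vdash P$ implies $\vdash P[A/z]$ when $A$ is plain and free for $z$
in $P$. On the arguments $T$ and $F$, the connectives
$\wedge,=,\neg,\supset,\vee$ obey their classical truth tables up to
$\equiv$.
\end{lemma}

\begin{proof}
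We have seen that $T\wedge T\equiv T$. Taking $G=\lambda x\,x$ in
\eqref{eq:A1} gives $T\wedge F\equiv\forall x\,x\equiv F$. Hence
$T\wedge P\equiv P$ by cases. Next, by \eqref{eq:A1} and
\eqref{eq:A3},
\[
  (T=F)\equiv(T=T)\wedge(T=F)\equiv\forall x(T=x)
  \equiv\bigl((\lambda xT)=(\lambda x\,x)\bigr),
\]
and the last sentence is $F$. Hence $(T=P)\equiv P$ by cases. So
$\vdash P$ iff $\vdash T=P$ iff $P\equiv T$, and the claim about
substitution follows from Lemma~\ref{lem:conversion}(2).

We may therefore substitute plain cwffs $A,B,G$ in A2:
\begin{equation}\label{eq:A2}
  \vdash(A=B)\supset(GA=GB).
\end{equation}
By the definition of $\supset$, this says that
$(A=B)\equiv(A=B)\wedge(GA=GB)$. We use it twice. First take
$A=\lambda x_oT$, $B=\lambda x_o\,x$ and $G=\lambda f(fP)$, with $P$ a
sentence. This gives
\[
  F\equiv F\wedge(T=P)\equiv F\wedge P.
\]
The table for $\wedge$ is now complete, and $P\wedge F\equiv F$ by
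cases. Then take $A=F$, $B=T$ and $G=\lambda x(x=F)$. Here
$GA\equiv T$ and $GB\equiv F$, so
\[
  (F=T)\equiv(F=T)\wedge(T=F)\equiv(F=T)\wedge F\equiv F.
\]
With Lemma~\ref{lem:true}, this completes the table for $=$. The other
connectives are defined from $\wedge$ and $=$, so their tables follow
by conversion.
\end{proof}

\begin{proposition}\label{prop:boolean}
The sentences modulo $\equiv$ form a (possibly trivial) Boolean
algebra $\sB$ under $\wedge,\vee,\neg,T,F$. Its implication and
biconditional are $\supset$ and $=$, and its top element is the class
of derivable sentences. Thus $P\le R$ in $\sB$ iff
$\vdash P\supset R$.
\end{proposition}

\begin{proof}
Consider an identity in these operations that holds in the two-element
Boolean algebra, and put sentences $P_1,\dots,P_n$ for its variables.
If every $P_i$ is $T$ or $F$, the two sides are equivalent by
Lemma~\ref{lem:tables}. The general case follows from
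Lemma~\ref{lem:cases} by induction on the number of $i$ for which
$P_i$ is neither $T$ nor $F$. Lemma~\ref{lem:tables} also identifies
the top element.
\end{proof}

\begin{lemma}[New Constants]\label{lem:constants}
Let $c$ be a nonlogical constant that does not occur in $\sH$.
\begin{enumerate}
\item A derivation from $\sH$ remains one when $c$ is replaced
  throughout by a variable of the same type that does not occur in it.
\item If $P$ and $\forall zR$ are sentences without $c$, and
  $P\le R[c/z]$, then $P\le\forall zR$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The axioms $c\dn$ become instances of A5. Every other axiom remains
an instance of its schema, since the new variable is nowhere bound.
Members of $\sH$ are unchanged, and inferences remain inferences.

2. By part 1, $\vdash P\supset R[v/z]$ for a new variable $v$.
Substituting $z$ for $v$ gives $(P\supset R)\equiv T$. By cases,
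$(T\supset R)\equiv R$ and $(F\supset R)\equiv T$. So, for $p$
different from $z$, the formulas $p\supset\forall zR$ and
$\forall z(p\supset R)$ are equivalent when $T$ or $F$ is put for $p$.
By cases once more,
\[
  (P\supset\forall zR)\equiv\forall z(P\supset R)
  \equiv\forall zT\equiv T.\qedhere
\]
\end{proof}

\section{Soundness and Completeness}\label{sec:main}

\begin{theorem}[Soundness Theorem]\label{thm:soundness}
For any set $\sH$ of formulas, $\sH\vdash P$ implies $\sH\models P$.
In particular, if $\sH$ has a general model, then $\sH$ is consistent,
that is, $\sH\nvdash F$.
\end{theorem}

\begin{proof}
Fix a general model for $\sH$ and read the axioms by
Proposition~\ref{prop:meaning}. A1 is valid because
$\sD_o=\{\true,\false\}$. A2 and A11 are valid by the meanings of $=$
and $\simeq$. A3 says that a partial function is determined by its
domain and its values. A4 follows from (c), (d) and \eqref{eq:subst}.
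A5--A10 restate parts of (a)--(d). A12 and A13 follow from (f) and
\eqref{eq:subst}.

R2 preserves validity in the model. So does R1, even without its
restriction: if $\sV_\phi(A)\simeq\sV_\phi(B)$ for all $\phi$, then by
(c) and (d) this relation persists through each application and
abstraction surrounding the hole of $K$.
\end{proof}

We turn to the construction of a model. Let $\sH$ be a set of
sentences of $\sL$, and let $S$ be a sentence of $\sL$ with
$\sH\nvdash S$.

Put $\sL_0=\sL$. Form $\sL_{n+1}$ by adding a new constant $c$, of the
type of $z$, for each sentence $\forall zR$ of $\sL_n$ that has not
yet received one. Call
\[
  R[c/z]\supset\forall zR
\]
the \emph{witness sentence} of $c$. The language
$\sL^+=\bigcup_n\sL_n$ has constants of every type, and it has the
cardinality of $\sL$, since $\sL$ is infinite. By
Lemma~\ref{lem:constants}(1), $S$ is still not derivable from $\sH$ in
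$\sL^+$. We apply section~\ref{sec:meta} to $\sH$ and $\sL^+$, and we
regard an ultrafilter of $\sB$ as a set of sentences. Such a set
contains every derivable sentence, and membership in it respects
$\equiv$ and the truth tables.

\begin{lemma}[Extension Lemma]\label{lem:extension}
Some ultrafilter $\sU$ of $\sB$ contains $\neg S$ and all the witness
sentences. Hence a sentence $\forall zR$ belongs to $\sU$ whenever
$R[c/z]\in\sU$ for all constants $c$ of the type of $z$.
\end{lemma}

\begin{proof}
Otherwise, by the ultrafilter theorem,
$\neg S\wedge W_1\wedge\dots\wedge W_k\equiv F$ for some witness
sentences $W_i$. Take $k$ least. Then $k>0$, because $S$ is not
derivable. Number the $W_i$ so that the constant $c$ of
$W_k=(R[c/z]\supset\forall zR)$ was added no earlier than the others,
and let $P$ be the conjunction with $W_k$ omitted. Then $c$ does not
occur in $\sH$, $P$ or $R$. From $P\wedge W_k\equiv F$ we get
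$P\le R[c/z]$ and $P\le\neg\forall zR$. By
Lemma~\ref{lem:constants}(2), also $P\le\forall zR$. So $P\equiv F$,
contrary to the choice of $k$.
\end{proof}

Fix such a $\sU$. Say that a cwff $A$ \emph{denotes} if $A\dn\in\sU$.
For cwffs of the same type define
\[
  A\approx B\quad\text{iff}\quad
  \text{for every closed context $K$, $\K{A}\in\sU$ exactly when
  $\K{B}\in\sU$.}
\]
This is an equivalence relation, it is preserved by application, and
it holds whenever $A\equiv B$. The second part of the next lemma is
the main step of the proof.

\begin{lemma}[Replacement Lemma]\label{lem:replacement}
Let $A,B$ be cwffs of type $\gamma$, and let $G,G'$ be plain cwffs of
type $\alpha\beta$.
\begin{enumerate}
\item If $(Gc\simeq G'c)\in\sU$ for all constants $c_\beta$, then
  $(G=G')\in\sU$.
\item $A\approx B$ iff $(A\simeq B)\in\sU$.
\item $A$ denotes iff $A\approx c$ for some constant $c$. If neither
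  $A$ nor $B$ denotes, then $A\approx B$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. This follows from Lemma~\ref{lem:extension} and \eqref{eq:A3}.

2. If $A\approx B$, two replacements in the derivable sentence
$A\simeq A$ give $(A\simeq B)\in\sU$. Conversely, suppose that
$(A\simeq B)\in\sU$, and put
\[
  \widehat A=\lambda x_oA,\qquad \widehat B=\lambda x_oB.
\]
These cwffs are plain, and
$(\widehat Ac\simeq\widehat Bc)\equiv(A\simeq B)$ for every constant
$c_o$. So $(\widehat A=\widehat B)\in\sU$ by part 1. Given a closed
context $K$, let $E=\lambda v\,\K{vT}$, where $v$ is a new variable of
type $\gamma o$. Then
\[
  E\widehat A\equiv\K{\widehat AT}\equiv\K{A},\qquad
  E\widehat B\equiv\K{\widehat BT}\equiv\K{B}.
\]
Thus \eqref{eq:A2}, applied to $\widehat A,\widehat B,E$, puts the
biconditional $\K{A}=\K{B}$ in $\sU$.

3. If $A\approx c$, then $A$ denotes by A6. If $A$ denotes, then
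$\forall u\,\neg(u=A)$ is not in $\sU$, so $(c=A)\in\sU$ for some $c$
by Lemma~\ref{lem:extension}. The implication $c\simeq A$ then has its
consequent in $\sU$, and $c\approx A$ by part 2. If neither $A$ nor
$B$ denotes, the implication $A\simeq B$ has its antecedent outside
$\sU$, and part 2 applies again.
\end{proof}

\begin{note}[The Deduction Theorem]
Part 2 says that $\sU$ is closed under R1 for closed wffs.
In~\cite{Farmer08} the corresponding property comes from treating the
extension as a new set of hypotheses, and reasoning about added
hypotheses calls for the deduction theorem. We cannot simply
substitute $A$ and $B$ in A2 instead, since they need not be provably
defined. The wffs $\widehat A$ and $\widehat B$ always are, and
applying them to $T$ recovers $A$ and $B$ whether or not these
denote.\noteend
\end{note}

\begin{theorem}[Henkin's Theorem for {\qu}]\label{thm:henkin}
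Let $\sH$ be a set of sentences and $S$ a sentence with
$\sH\nvdash S$. Then $\sH$ has a frugal general model in which $S$ is
false. In particular, each consistent set of sentences has a frugal
general model.
\end{theorem}

\begin{proof}
Take $\sL^+$, $\sU$ and $\approx$ as above.

\medskip\noindent\emph{The frame.}
By recursion on $\gamma$ we give a value $|A|$ to each denoting cwff
of type $\gamma$, leave $|A|$ undefined for the other cwffs, and let
$\sD_\gamma$ be the set of these values. We maintain the condition
\begin{equation}\label{eq:invariant}
  |A|\simeq|B|\quad\text{iff}\quad A\approx B.
\end{equation}
By Lemma~\ref{lem:replacement}(3), it suffices to check this when $A$
and $B$ both denote. Once it holds at $\gamma$, the elements of
$\sD_\gamma$ are exactly the values of the constants of type $\gamma$.
So $\sD_\gamma$ is nonempty and no larger than $\sL$.

At type $\imath$, let $|A|$ be the $\approx$-class of $A$.

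At type $o$ every cwff denotes. Let $|A|=\true$ if $A\in\sU$ and
$|A|=\false$ otherwise. Both values occur. By
Lemma~\ref{lem:replacement}(2), $A\approx B$ iff the biconditional
$A=B$ is in $\sU$, which gives \eqref{eq:invariant}.

At type $\alpha\beta$, let $|A|$ be the partial function from
$\sD_\beta$ to $\sD_\alpha$ given by
\begin{equation}\label{eq:application}
  |A|(|C|)\simeq|AC|\qquad\text{for denoting cwffs $C_\beta$.}
\end{equation}
By \eqref{eq:invariant} at $\beta$ and $\alpha$, this function is well
defined and depends only on the $\approx$-class of $A$. It is total if
$\alpha=o$. Conversely, suppose that $|A|=|B|$, and choose constants
$a\approx A$ and $b\approx B$. Then $|a|=|b|$, so $ac\approx bc$ for
every constant $c_\beta$. Parts 1 and 2 of
Lemma~\ref{lem:replacement} give $a\approx b$, and hence $A\approx B$.

\medskip\noindent\emph{The valuation.}
For each type $\gamma$ and each $d\in\sD_\gamma$, choose a constant
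$\bar d$ of type $\gamma$ with $|\bar d|=d$. Let $C^\phi$ be the
result of replacing each free variable $z$ of $C$ by
$\overline{\phi(z)}$, and set
\[
  \sJ(c)=|c|,\qquad \sV_\phi(C)\simeq|C^\phi|.
\]
Clauses (a) and (b) are immediate.

For (c), if $A^\phi$ and $B^\phi$ both denote, use
\eqref{eq:application}. Otherwise $(A^\phi\up\vee B^\phi\up)\in\sU$.
Then $|A^\phi B^\phi|=\false$ by A9 if $\alpha=o$, and $A^\phi B^\phi$
does not denote by A10 if $\alpha\ne o$.

For (d), the cwff $(\lambda zB)^\phi$ denotes by A7, and
$(\lambda zB)^\phi\,\bar d\equiv B^{(\phi:z/d)}$ by conversion. Now
use \eqref{eq:invariant} and \eqref{eq:application}.

For (e), let $a,b$ be constants of type $\alpha$. Since $a=a$ is
derivable, $|\Q aa|=\true$, so $|\Q a|$ is defined by (c). Thus $|\Q|$
is total. Moreover, $|\Q|(|a|)(|b|)=\true$ iff $(a=b)\in\sU$, iff
$a\approx b$, iff $|a|=|b|$.

We thus have a premodel. If $\sH\vdash P$, then $\sH\vdash P^\phi$ by
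Lemma~\ref{lem:tables}, so $P^\phi\in\sU$. Hence all axioms and all
members of $\sH$ are valid in it, while $S$ is false because
$\neg S\in\sU$.

\medskip\noindent\emph{Descriptions.}
Let $\alpha\ne o$ and $s\in\sD_{o\alpha}$, and choose $\phi$ with
$\phi(h_{o\alpha})=s$. Then $\sV_\phi(\lambda x(hx))=s$, so
$\sV_\phi(\The x(hx))\simeq\sJ(\iota)(s)$. Read A12 and A13 for the
formula $hx$ by Proposition~\ref{prop:meaning}. If $s$ is true of
exactly one element, A12 says that $\sJ(\iota)(s)$ is defined and
satisfies $s$, so it is that element. Otherwise A13 says that
$\sJ(\iota)(s)$ is undefined. This proves (f).

Restricting the model to $\sL$ finishes the proof. For the last
assertion take $S=F$.
\end{proof}

\begin{theorem}[Completeness Theorem for {\qu}]\label{thm:completeness}
For any set $\sH$ of sentences and any formula $P$, $\sH\models P$
implies $\sH\vdash P$.
\end{theorem}

\begin{proof}
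A universal closure $S$ of $P$ is true in every general model for
$\sH$. So $\sH\vdash S$ by Theorem~\ref{thm:henkin}, and
Lemma~\ref{lem:conversion}(4) removes the quantifiers one at a time.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Theorems~\ref{thm:soundness}, \ref{thm:henkin}
and~\ref{thm:completeness} recover the soundness, consistency, model
existence and completeness theorems of~\cite{Farmer08} under their
original hypotheses. Besides conversion, the model construction needs
little derived logic: the sentences form a Boolean algebra, and one
may generalize on a new constant. Undefinedness adds little to this,
because a closed term of type $\gamma$, defined or not, is represented
by a provably defined term of type $\gamma o$. Leibniz' law for these
representatives gives replacement for all closed terms.

\end{document}
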